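# Non-Negative Polynomials and Supervised Learning with Contamination under Any Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

The known general-purpose efficient algorithms for learning with contamination filter their input and assume that the clean marginal is hypercontractive. We replace filtering by linear programs that couple the contaminated data to clean unlabeled data, and prove the following.

1. Under **any** marginal, a class with non-negative $L_1$ approximators of degree $\ell$ can be learned with $\eta$-bounded contamination (nasty noise) to the optimal error $\eta+\epsilon$. The learner runs in time $\mathrm{poly}((d+1)^\ell/\epsilon)$ and uses $O((d+1)^\ell/\epsilon^2)$ labeled examples. Both $L_2$ approximation and sandwiching imply the hypothesis.
2. Sandwiching error $O(\epsilon)$ suffices for learning with $Q$-heavy contamination, again under any marginal. This removes $Q$ from the exponent of the running time.
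3. For statistical query (SQ) algorithms under the Gaussian, the non-negative degree is also a lower bound on the exponent. Moreover, ordinary $L_1$ approximation cannot take its place in item 1. There are hypercontractive instances of $L_1$-approximate degree $\ell$ that have SQ complexity $d^{\Omega(\ell\log\ell)}$, even with query access to the clean marginal.

## 1 Introduction

Polynomial regression tolerates label noise under a single assumption: the target is close in $L_1$ to a low-degree polynomial [KKMS08]. Nothing else is asked of the data distribution. When the feature vectors can be corrupted too, the available theorems ask for more, both of the polynomial and of the distribution. We show that the extra assumption on the distribution can be dropped, and we identify what is needed from the polynomial.

**Learning with Bounded Contamination.** We use the model of [BEK02], in the form given by Klivans, Stavropoulos, Tian and Vasilyan [KSTV25].

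**Definition 1.1** (Bounded Contamination). Let $\bar{\mathcal D}$ be a distribution on $\mathcal X\times\{\pm1\}$ with marginal $\mathcal D$. A sample $\bar S_{\rm cln}$ of $m$ independent examples is drawn from $\bar{\mathcal D}$. An adversary inspects it and replaces at most $\eta m$ examples by arbitrary elements of $\mathcal X\times\{\pm1\}$. The learner sees the result $\bar S_{\rm inp}$, and may draw fresh unlabeled points from $\mathcal D$. Unless stated otherwise, the clean labels are $y=f(x)$ for some $f$ in a class $\mathcal C$.

The main learning theorem of [KSTV25] gives error $2\eta+\epsilon$ efficiently when $\mathcal D$ is hypercontractive and $\mathcal C$ has low-degree $L_2$ approximators. Blanc [Bla26] showed that randomized hypotheses can reach $\eta+\epsilon$, which is optimal [BEK02], using an inefficient algorithm. Klivans, Stavropoulos, Tikhonov and Vasilyan [KSTV26] then reached $\eta+\epsilon$ efficiently, still assuming hypercontractivity and $L_2$ approximation. This leaves the question: *which of these assumptions does contamination really require?*

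Our answer uses a notion due to Lee, Mehrotra and Zampetakis [LMZ25, LMZ26].

**Definition 1.2** (Non-Negative Approximators). For $f:\mathcal X\to\{\pm1\}$, write $F_y=\mathbb 1\{f=y\}$. We say that $f$ has *non-negative $\alpha$-approximators of degree $\ell$* under $\mathcal D$ if, for each $y\in\{\pm1\}$, some polynomial $q_y$ of degree at most $\ell$ satisfies
$$q_y\ge0\ \text{ on }\mathcal X\qquad\text{and}\qquad \mathbb E_{\mathcal D}|q_y-F_y|\le\alpha .$$
A class has such approximators if each of its members does.

An $L_2$ approximator gives non-negative approximators of twice the degree. A sandwiching pair gives them with no loss in degree (Proposition B.1).

**Learning with Heavy Contamination.** The second model of [KSTV25] allows the clean examples to be a small minority.

**Definition 1.3** (Heavy Contamination). The adversary inspects $m$ independent examples from $\bar{\mathcal D}$, whose labels may be noisy, and adds arbitrary examples. The result $\bar S_{\rm inp}$ has size $M\le Qm$. The learner knows $Q$ and may draw fresh unlabeled points from $\mathcal D$.

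The goal is error $Q\cdot\mathsf{opt}_{\rm total}+\epsilon$ under $\bar{\mathcal D}$, where $\mathsf{opt}_{\rm total}$ is the least error rate of a member of $\mathcal C$ on $\bar S_{\rm inp}$. We write $\mathsf{opt}_{\rm clean}$ for the least error of a member of $\mathcal C$ under $\bar{\mathcal D}$.

### 1.1 Our Results

**Learning from Contaminated Datasets.** Table 1 compares our main result, Theorem 4.1, with the two earlier general theorems. Under the hypotheses of either one, Theorem 4.1 applies with degree $2\ell$.

| | Marginal | Degree-$\ell$ approximators | Error | Labeled examples |
|---|---|---|---|---|
| [KSTV25, Thm. 4.2] | $A$-hypercontractive | $L_2$, squared error $O(\epsilon^4)$ | $2\eta+\epsilon$ | $O(Ad\log\frac1\delta)^{4\ell+1}/\epsilon^6$ |
| [KSTV26, Thm. 1.4] | $A$-hypercontractive | $L_2$, squared error $O(\epsilon^2)$ | $\eta+\epsilon$ | $(A(d+1)\log\frac2\delta)^{O(\ell)}/\epsilon^3$ |
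| **Theorem 4.1** | **arbitrary** | **non-negative $L_1$**, error $O(\epsilon)$ | $\eta+\epsilon$ | $O\big(((d+1)^\ell+\log\frac1\delta)/\epsilon^2\big)$ |

*Table 1: Efficient learning with bounded contamination, with failure probability $\delta$. The last two rows output randomized hypotheses.*

Theorem 4.2 treats noisy clean labels and outputs a deterministic polynomial threshold function. It achieves $\mathsf{opt}_{\rm clean}+2\eta+\epsilon$ under bounded contamination and $Q\cdot\mathsf{opt}_{\rm total}+\epsilon$ under heavy contamination. For the latter it needs sandwiching error $O(\epsilon)$, where [KSTV25, Thm. 4.4] needs $O(\epsilon^2/Q)$ and hypercontractivity.

**Lower Bounds.** Theorem 5.2 shows that, for the rotations of any fixed function under the Gaussian, the non-negative degree is a lower bound on the SQ exponent, up to a constant factor.

An open question of [KSTV25] is whether ordinary $L_1$ approximation suffices for bounded contamination. For the Gaussian and the uniform distribution on the cube, [KSTV26] obtain time $d^{O(\ell^2/\epsilon^4)}$ from $L_1$ degree $\ell$. Theorem 5.3 shows that the direct $L_1$ analogue of the theorems in Table 1, with time $d^{O(\ell)}$ for all hypercontractive marginals, fails for SQ algorithms. This lower bound concerns learners that are given only the degree and oracle access to the data and the marginal. It does not cover a learner tailored to one known marginal.

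### 1.2 Our Techniques

**One Polynomial per Label.** Regression fails under contamination because an inserted point can make the loss of a good polynomial arbitrarily large. We charge an example $(x,y)$ only through $\min\{q_y(x),1\}$. This is concave in $q_y$, so it can be maximized by a linear program. For a non-negative $q_y$ it lies in $[0,1]$, so an inserted point has bounded effect. Large values of $q_y$ are penalized only on clean unlabeled points, which the adversary cannot touch. Non-negativity is used only in the analysis and never has to be enforced.

**Optimal Error.** We learn the sets $\{f=1\}$ and $\{f=-1\}$ separately, each from its own examples. A reweighting scheme makes every insertion or deletion cost at most $1/m$ in $L_1$ error. There are at most $2\eta m$ such edits in total, so averaging the two estimates gives error $\eta$.

**Lower Bounds.** For $\Pi(z)=z_1\cdots z_\ell$, we find a set that carries almost all of the Gaussian $L_1$ mass of $\Pi$, but almost none of the mass of any polynomial of degree $c\,\ell\log\ell$ that is even in each variable. By duality, we can change the law of $|\Pi|$ drastically without changing low-degree moments. A stopping-time construction then makes a sum of copies of $\Pi$ nearly Boolean in $L_1$, and a small contamination hides its labels.

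### 1.3 Related Work

**Supervised Learning with Contamination.** Polynomial filtering was developed in [DKS18, GSSV24, KSV25, KSTV25]. Our route to $\eta+\epsilon$ builds on an idea of [Bla26]: round a mixture of candidates by majority, and use the same mixture to detect corruption. Frank–Wolfe updates are used in [Bla26] and, in online form, in [KSTV26]. For classes of low noise sensitivity under Gaussian or uniform marginals, [KSTV26] also use $L_1$ approximators with extra structure and nearly match the running times of agnostic learning. We do not improve those exponents.

**One-Sided Approximation.** Our programs are related to the constrained regression of [LMZ25] for learning from positive examples, which also uses $\min\{q,1\}$ on the positive sample. One-sided approximation appears earlier in reliable learning [KT14].

**Statistical Query Lower Bounds.** Hiding a moment-matching distribution in a random subspace, and finding that distribution by duality, follows [DKS17, DKPZ21]. Product polynomials were used in [CCLZ26] to disprove a conjectured Gaussian Bernstein–Markov inequality in $L_1$. The interpolation nodes in Appendix B.2 are adapted from Špalek's dual polynomial for OR [Špa08].

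## 2 Notation

We take $\mathcal X\subseteq\mathbb R^d$. Let $\mathcal P$ be the space of polynomials of degree at most $\ell$ on $\mathcal X$, and let $N=\dim\mathcal P\le(d+1)^\ell$. Write $t_+=\max\{t,0\}$ and $\mathrm{clip}(t)=\min\{t_+,1\}$. Let $\mathcal G$ be the convex hull of $\{\mathrm{clip}(q):q\in\mathcal P\}$.

Samples are multisets, and $\mathbb E_S$ is the average over $S$. The error of a randomized hypothesis is averaged over its coins. Running times suppress a polynomial dependence on the bit length of the examples. The letter $C$ denotes a sufficiently large universal constant, and $\delta\in(0,1/2)$.

The standard Gaussian on $\mathbb R^n$ is $\mathcal N_n$. For bounded functions on $\mathbb R^n$, we write $u\equiv_k v$ if $\mathbb E_{\mathcal N_n}[uq]=\mathbb E_{\mathcal N_n}[vq]$ for all polynomials $q$ of degree at most $k$. Since monomials factor, $\equiv_k$ is preserved by tensor products.

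As in [KSTV25], a distribution with finite first moments is *$A$-hypercontractive* if $\|q\|_t\le(At)^{\deg q}\|q\|_1$ for all polynomials $q$ and all $t\ge2$.

## 3 Reweighted One-Sided Regression

Our main tool learns a set from a contaminated list of its members.

**Theorem 3.1** (Learning a Set from Contaminated Positive Examples). *Let $\mathcal D$ be any distribution, $F:\mathcal X\to\{0,1\}$ and $\gamma\in(0,1)$. Suppose that some $q^*\in\mathcal P$ is non-negative on $\mathcal X$ and has $\mathbb E_{\mathcal D}|q^*-F|\le\gamma$. Let $S_{\rm cln}$ consist of $m\ge C(N+\log\frac1\delta)/\gamma^2$ independent draws from $\mathcal D$. Let an adversary form $S$, with $|S|\le2m$, from $\{x\in S_{\rm cln}:F(x)=1\}$ by a total of $\Delta m$ insertions and deletions.*

*Then Algorithm 1 runs in time $\mathrm{poly}(m,N,1/\gamma,\log\frac1\delta)$ and, with probability at least $1-\delta$, returns $b:\mathcal X\to[0,1]$ with*
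$$\mathbb E_{\mathcal D}|b-F|\le\Delta+14\gamma .$$

The algorithm uses three functions on $[0,1]$:
$$\psi(t)=\frac1{\max\{t,1-t\}},\qquad s(t)=\mathrm{clip}\Big(\frac12+\frac{t-1/2}{\gamma}\Big),\qquad c(t)=\psi(t)s(t).$$
For $g\in\mathcal G$, an unlabeled sample $R$ and $q\in\mathcal P$, define
$$\Lambda_{g,R}(q)=\frac1m\sum_{x\in S}\psi(g(x))\big(\min\{q(x),1\}-g(x)\big)-\mathbb E_R\big[c(g)\,(\max\{q,0\}-g)\big].$$
As a function of $q$, this is concave, piecewise linear and bounded above. Maximizing it is therefore a linear program.

> **Algorithm 1: Reweighted One-Sided Regression**
>
> **Input:** $S,m,\ell,\gamma,\delta$, and sample access to $\mathcal D$.
>
> Set $T=\lfloor112/\gamma^3\rfloor+1$, $K=\lceil\log_2(3T/\delta)\rceil$, $n=\lceil C(N+\log(TK/\delta))/\gamma^2\rceil$ and $g=0$.
>
> Repeat $T$ times:
> 1. Draw fresh samples $R_1,\dots,R_K$ from $\mathcal D$, each of size $n$.
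> 2. Maximize $\Lambda_{g,R_j}(q)$ over $j\le K$ and $q\in\mathcal P$. Let $\hat q$ be a maximizing polynomial.
> 3. If the maximum is at most $2\gamma$, leave the loop.
> 4. Otherwise set $g\leftarrow g+\frac{\gamma^2}{14}(\mathrm{clip}(\hat q)-g)$.
>
> **Output:** $b=s\circ g$.

*Proof of Theorem 3.1.* The iterate $g$ is a convex combination of at most $T+1$ clipped polynomials, and at most $TK$ linear programs are solved. This gives the running time.

The function $\psi$ takes values in $[1,2]$ and is $4$-Lipschitz. The function $c$ takes values in $[0,2]$ and is $(4+2/\gamma)$-Lipschitz. We chose $\psi$ so that, for all $t,u\in[0,1]$ and $v\in\{0,1\}$,
$$|\psi(t)(u-t)|\le1,\tag{3.1}$$
$$(v-s(t))\,\psi(t)\,(v-t)\ge|v-s(t)|-2\gamma.\tag{3.2}$$
Inequality (3.1) is immediate. For (3.2), by symmetry take $v=1$. Either $s(t)=1$, or $t<(1+\gamma)/2$. In the second case $\psi(t)(1-t)\ge\frac{1-\gamma}{1+\gamma}\ge1-2\gamma$.

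Let $u^*=\min\{q^*,1\}$. Since $q^*\ge0$, it takes values in $[0,1]$ on all of $\mathcal X$. Each of the following three events has probability at least $1-\delta/3$.

- **(a)** We have $\mathbb E_{S_{\rm cln}}[F(1-u^*)]\le2\gamma$, and for every $g\in\mathcal G$,
$$\mathbb E_{S_{\rm cln}}[F\psi(g)(1-g)]\ge\mathbb E_{\mathcal D}[F\psi(g)(1-g)]-\gamma.$$
- **(b)** In every round, for the current $g$, every $j$ and every $u\in\mathcal G\cup\{F\}$, the means of $c(g)(u-g)$ under $R_j$ and under $\mathcal D$ differ by at most $\gamma$.
- **(c)** In every round, some $j$ has $\mathbb E_{R_j}|q^*-F|\le2\gamma$.

Events (a) and (b) follow from Lemma A.1 and Hoeffding's inequality. For (b), note that $g$ is fixed before $R_j$ is drawn. For (c), Markov's inequality shows that each $R_j$ qualifies with probability at least $1/2$. Assume that all three events hold.

**Claim.** *In every round, the maximum in step 2 is at least $\mathbb E_{\mathcal D}|F-s(g)|-\Delta-12\gamma$.*

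*Proof.* We evaluate the objective at $q^*$, using the sample $R$ provided by (c). By (3.1), an insertion or deletion changes the sum over $S$ by at most $1$. Together with (a), this gives
$$\begin{aligned}\frac1m\sum_{S}\psi(g)(u^*-g)&\ge\mathbb E_{S_{\rm cln}}[F\psi(g)(1-g)]-2\,\mathbb E_{S_{\rm cln}}[F(1-u^*)]-\Delta\\&\ge\mathbb E_{\mathcal D}[F\psi(g)(F-g)]-5\gamma-\Delta.\end{aligned}$$
By (c) and (b),
$$\mathbb E_R[c(g)(q^*-g)]\le\mathbb E_R[c(g)(F-g)]+4\gamma\le\mathbb E_{\mathcal D}[s(g)\psi(g)(F-g)]+5\gamma.$$
Subtracting, $\Lambda_{g,R}(q^*)\ge\mathbb E_{\mathcal D}[(F-s(g))\psi(g)(F-g)]-\Delta-10\gamma$. Now apply (3.2). ∎

**Claim.** *The algorithm leaves the loop at step 3.*

*Proof.* Consider the potential
$$\Phi(g)=\frac1m\sum_{x\in S}\int_0^{g(x)}\psi(t)\,dt-\mathbb E_{x\sim\mathcal D}\int_0^{g(x)}c(t)\,dt .$$
It starts at $0$ and never exceeds $4$. Suppose a round reaches step 4. Put $u=\mathrm{clip}(\hat q)$ and $\phi(\rho)=\Phi(g+\rho(u-g))$ for $\rho\in[0,1]$. Since $\min\{\hat q,1\}\le u\le\max\{\hat q,0\}$, event (b) gives, for the maximizing $j$,
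$$\phi'(0)=\frac1m\sum_S\psi(g)(u-g)-\mathbb E_{\mathcal D}[c(g)(u-g)]\ge\Lambda_{g,R_j}(\hat q)-\gamma>\gamma.$$
The Lipschitz constant of $\phi'$ is at most $2\cdot4+4+2/\gamma\le14/\gamma$. So the step $\rho=\gamma^2/14$ increases $\Phi$ by at least $\rho\gamma-7\rho^2/\gamma=\gamma^3/28$. There can be at most $112/\gamma^3<T$ such steps. ∎

In the final round the maximum is at most $2\gamma$. The first claim then gives $\mathbb E_{\mathcal D}|F-b|\le\Delta+14\gamma$. ∎

## 4 Applications

### 4.1 Learning with Bounded Contamination

**Theorem 4.1** (Non-Negative Approximation Implies Optimal Error). *Let $\mathcal D$ be any distribution and $\epsilon\in(0,1)$. Suppose that $\mathcal C$ has non-negative $\frac\epsilon{14}$-approximators of degree $\ell$ under $\mathcal D$. There is an algorithm that, under bounded contamination of unknown rate $\eta$, outputs with probability at least $1-\delta$ a randomized hypothesis $h$ with*
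$$\Pr_{x\sim\mathcal D,\,h}[h(x)\ne f(x)]\le\eta+\epsilon .$$
*It uses $O((N+\log\frac1\delta)/\epsilon^2)$ contaminated labeled examples. Its running time and its number of unlabeled examples are $\mathrm{poly}(N,1/\epsilon,\log\frac1\delta)$.*

*Proof.* For $y\in\{\pm1\}$, let $S_y$ consist of the input points labeled $y$. Run Algorithm 1 on $S_y$ with $m=|\bar S_{\rm inp}|$, $\gamma=\epsilon/14$ and failure probability $\delta/2$. Call the output $b_y$.

Let $\Delta_ym$ be the number of insertions and deletions among the examples with label $y$. A replacement is one deletion and one insertion, so $\Delta_{1}+\Delta_{-1}\le2\eta$.

Let $h(x)=1$ with probability $\frac12(1+b_1(x)-b_{-1}(x))$, and $h(x)=-1$ otherwise. Since $F_1=\frac12(1+F_1-F_{-1})$, Theorem 3.1 bounds the error of $h$ by
$$\mathbb E_{\mathcal D}\Big|\frac{1+b_1-b_{-1}}2-F_1\Big|\le\frac12\sum_y\mathbb E_{\mathcal D}|b_y-F_y|\le\frac{\Delta_1+\Delta_{-1}}2+14\gamma\le\eta+\epsilon.\qquad∎$$

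Here are two consequences of dropping hypercontractivity, both through Proposition B.1.

- Conjunctions have pointwise $\epsilon$-approximators of degree $O(\sqrt{d\log(1/\epsilon)})$ [BCWZ99]. Given clean unlabeled data, they can therefore be learned to error $\eta+\epsilon$ in time $d^{O(\sqrt{d\log(1/\epsilon)})}\mathrm{poly}(1/\epsilon)$ under *every* distribution on the cube.
- By the $L_2$ bounds of [BOW10], applied to the one-hot encoding, halfspaces can be learned to error $\eta+\epsilon$ in time $(d|\Sigma|)^{\mathrm{poly}(1/\epsilon)}$ under every product distribution on a finite set $\Sigma^d$. There is no dependence on the smallest atom.

### 4.2 Learning with Heavy Contamination or Noisy Clean Labels

A class has *$\alpha$-sandwiching degree* at most $\ell$ if every member $f$ has $p_{\rm down},p_{\rm up}\in\mathcal P$ with $p_{\rm down}\le f\le p_{\rm up}$ on $\mathcal X$ and $\mathbb E_{\mathcal D}[p_{\rm up}-p_{\rm down}]\le\alpha$.

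**Theorem 4.2.** *Let $\bar{\mathcal D}$ be any labeled distribution, and suppose the clean sample has size $m\ge C(N+\log\frac1\delta)/\epsilon^2$. In time $\mathrm{poly}(|\bar S_{\rm inp}|,N,1/\epsilon,\log\frac1\delta)$ one can find a degree-$\ell$ polynomial threshold function whose error under $\bar{\mathcal D}$ is, with probability at least $1-\delta$, at most:*

1. *$\mathsf{opt}_{\rm clean}+2\eta+\epsilon$ under bounded contamination, if $\mathcal C$ has non-negative $\frac\epsilon{10}$-approximators of degree $\ell$;*
2. *$Q\cdot\mathsf{opt}_{\rm total}+\epsilon$ under $Q$-heavy contamination, if $\mathcal C$ has $\frac\epsilon{10}$-sandwiching degree at most $\ell$.*

Table 2 shows the effect of part 2, using the same sandwiching bounds in both columns. The bounds of [KSV26] can be substituted in the same way.

| Class | Marginal | [KSTV25] | Theorem 4.2 |
|---|---|---|---|
| Depth-$t$, size-$s$ decision trees of halfspaces [GOWZ10] | Gaussian or uniform | $d^{\tilde O(Q^2t^4s^2/\epsilon^4)}$ | $\mathrm{poly}(Q)\,d^{\tilde O(t^4s^2/\epsilon^2)}$ |
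| Degree-2 threshold functions [DKN10] | uniform | $d^{\tilde O(Q^9/\epsilon^{18})}$ | $\mathrm{poly}(Q)\,d^{\tilde O(1/\epsilon^9)}$ |

*Table 2: Running times under $Q$-heavy contamination, for constant $\delta$.*

*Proof of Theorem 4.2.* Let $\gamma=\epsilon/10$. In part 1 put $w=1/m$. In part 2 put $w=Q/M\ge1/m$ and $\eta=0$. Draw $K=\lceil\log_2(3/\delta)\rceil$ unlabeled samples, each of size $\lceil C(N+\log(K/\delta))/\gamma^2\rceil$. For each such sample $R$, solve the linear program
$$\min_{q_1,q_{-1}\in\mathcal P}\ \ w\sum_{(x,y)\in\bar S_{\rm inp}}(1-q_y(x))_+\ +\ \mathbb E_R\big[(q_1+q_{-1}-1)_+\big].$$
Keep the sample $R$ and the solution with the least value, and call this value $V$.

*Rounding.* As in [KKMS08], we choose a threshold. For $\theta\in[0,1]$, let $h_\theta(x)=1$ exactly when $q_1(x)>\theta$. If $h_\theta(x)\neq y$, then one of the following events occurs:
$$\{y=1,\ q_1(x)\le\theta\},\qquad\{y=-1,\ 1-q_{-1}(x)>\theta\},\qquad\{1-q_{-1}(x)\le\theta<q_1(x)\}.$$
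Let $U(\theta)$ be $w$ times the number of input examples in the first two events, plus the frequency of the third event in $R$. Integrating term by term gives $\int_0^1U(\theta)\,d\theta\le V$. The function $U$ has polynomially many constant pieces, and we output $h_\theta$ for a minimizer $\theta$.

Each of the three events ranges over a class of VC dimension $O(N)$. So with probability at least $1-\delta/3$, their frequencies in the clean sample and in every unlabeled sample are uniformly $\gamma$-accurate. At most $\eta m$ clean examples are missing from the input. Hence
$$\Pr_{\bar{\mathcal D}}[h_\theta(x)\ne y]\le U(\theta)+\eta+3\gamma\le V+\eta+3\gamma.\tag{4.1}$$

*The value in part 1.* Let $f$ attain $\mathsf{opt}_{\rm clean}$, and let $q^*_{\pm1}$ be its approximators. The loss $(1-q^*_y(x))_+$ lies in $[0,1]$ everywhere, and its mean under $\bar{\mathcal D}$ is at most $\mathsf{opt}_{\rm clean}+2\gamma$. By Hoeffding's inequality, with probability at least $1-\delta/3$ the first term of the objective is at most $\mathsf{opt}_{\rm clean}+3\gamma+\eta$.

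The second term has expectation at most $\sum_y\mathbb E_{\mathcal D}|q_y^*-F_y|\le2\gamma$. By Markov's inequality, with probability at least $1-\delta/3$ it is at most $4\gamma$ for one of the $K$ samples. Thus $V\le\mathsf{opt}_{\rm clean}+\eta+7\gamma$.

*The value in part 2.* Let $f$ attain $\mathsf{opt}_{\rm total}$, and put $q^*_1=(1+p_{\rm up})/2$ and $q^*_{-1}=(1-p_{\rm down})/2$. Then $(1-q_y^*(x))_+\le\mathbb 1\{y\ne f(x)\}$, so the first term is at most $Q\cdot\mathsf{opt}_{\rm total}$. The unlabeled samples are independent of $f$, so the second term has expectation at most $\gamma/2$. As before, $V\le Q\cdot\mathsf{opt}_{\rm total}+\gamma$ with probability at least $1-\delta/3$.

In both cases (4.1) completes the proof. ∎

## 5 Lower Bounds for Learning with Contamination

An *instance of rate $\eta$* consists of a marginal $\mathcal D$, a target $f$, and a labeled distribution $\mathcal M$ within total variation distance $\eta$ of the law of $(x,f(x))$, $x\sim\mathcal D$. By coupling, the adversary of Definition 1.1 can simulate a large sample from $\mathcal M$ at rate $\eta+o(1)$, with high probability.

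An *SQ learner* may request the expectation of any $[-1,1]$-valued function under $\mathcal M$ or under $\mathcal D$, and receives it up to an additive tolerance. A family of instances is *$k$-hard* if, for all large $d$, no SQ learner making at most $d^{k/8}$ queries of tolerance $d^{-k/8}$ achieves error below $1/2$ with probability $2/3$ on every $d$-dimensional member.

In this section and in Appendix B.2, densities and unlabeled expectations are taken with respect to the standard Gaussian.

**Lemma 5.1.** *Fix an instance of rate $\eta$ on $\mathbb R^n$ with target $f$. Suppose that its marginal has a bounded density $\rho\equiv_k1$, and that $\mathcal M$ has a bounded density $\mu$ with $\mu(\cdot,y)\equiv_k\frac12$ for both labels. For $U\in\mathbb R^{n\times d}$ with orthonormal rows and $\sigma\in\{\pm1\}$, consider the instance with marginal density $\rho(Ux)$, target $\sigma f(Ux)$ and contaminated density $\mu(Ux,\sigma y)$. These instances have rate $\eta$ and form a $k$-hard family.*

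*Proof.* The embedding preserves total variation distance. Fix the learner's coins, and answer each query as if $x\sim\mathcal N_d$ and $y$ were an independent uniform sign. This determines a sequence of queries and a hypothesis $h$.

Now draw $U$ and $\sigma$ uniformly. The error in each answer is a sum of at most two terms $\mathbb E[\phi(x)a(Ux)]$, where $|\phi|\le1$ and $a$ is $\rho-1$ or $\mu(\cdot,y)-\frac12$. By Lemma A.2 and Markov's inequality, some answer violates the tolerance with probability at most
$$O\big(d^{k/8}\cdot d^{k/4}\cdot d^{-(k+1)/2}\big)=o(1).$$
Otherwise a valid oracle makes the learner output $h$. For each $U$, the errors of $h$ for $\sigma=1$ and $\sigma=-1$ sum to $1$. So the learner has error at least $1/2$ with probability at least $1/2-o(1)$. ∎

### 5.1 Non-Negative Approximation Is Necessary

**Theorem 5.2.** *Suppose that $f:\mathbb R^n\to\{\pm1\}$ does not have non-negative $\alpha$-approximators of degree $k$ under $\mathcal N_n$. Then there is a $k$-hard family of rate $\eta=(1-\alpha)/2$, with marginal $\mathcal N_d$ and targets $\pm f(Ux)$. In particular, achieving error below $\eta+\alpha/2$ on this class has SQ complexity $d^{\Omega(k)}$.*

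*Proof.* Negating $f$ if necessary, assume that $F=F_1$ has no such approximator. For some $B>0$,
$$\min_{\deg q\le k}\mathbb E\big[|q-F|+B(-q)_+\big]>\alpha.$$
Otherwise the minimizers would be bounded in $L_1$ as $B\to\infty$, and a limit point would be a non-negative $\alpha$-approximator.

For real $t$ and $v\in\{0,1\}$,
$$|t-v|+B(-t)_+=\max_{-1\le g\le1+B}\big(v\min\{g,1\}-gt\big).$$
The functions $g:\mathbb R^n\to[-1,1+B]$ form a weakly compact convex subset of $L_2$. The quantity $\mathbb E[F\min\{g,1\}-gq]$ is concave and weakly upper semicontinuous in $g$, and affine in $q$. By the minimax theorem, a single $g$ makes it exceed $\alpha$ for all $q$. This forces $g\equiv_k0$ and $\mathbb E[F\min\{g,1\}]>\alpha$.

Take $\rho=1$, $\mu(\cdot,1)=(1+g)/2$ and $\mu(\cdot,-1)=1/2$. The mass common to $\mu$ and the clean labeled distribution is
$$\mathbb E\Big[F\min\Big\{\frac{1+g}2,1\Big\}+\frac{1-F}2\Big]=\frac{1+\mathbb E[F\min\{g,1\}]}2>1-\eta.$$
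Now apply Lemma 5.1. ∎

### 5.2 Ordinary $L_1$ Approximation Is Not Sufficient

**Theorem 5.3.** *There is a universal $c>0$ with the following property. For all $\alpha,\eta\in(0,1)$ and all sufficiently large $\ell$, there are $A\ge1$ and $k\ge c\,\ell\log\ell$, both independent of $d$, and a $k$-hard family of rate $\eta$ such that in every instance:*

1. *the marginal $\mathcal D$ is $A$-hypercontractive;*
2. *some polynomial $p$ of degree $\ell$ has $\mathbb E_{\mathcal D}|p-f|\le\alpha$.*

With label noise alone, regression learns these targets in time $d^{O(\ell)}$ up to excess error $O(\alpha)$ [KKMS08]. With contamination, the theorem excludes SQ complexity $B(A,\ell,\alpha,\eta)\cdot d^{O(\ell)}$ for every function $B$.

Let $\Pi(z)=z_1\cdots z_\ell$. Call a function or a set *even* if it is invariant under changing the sign of any coordinate. The following lemma is proved in Appendix B.2.

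**Lemma 5.4.** *For all large $\ell$ there are an integer $k=\Theta(\ell\log\ell)$ and an even set $E\subseteq\mathbb R^\ell$ such that, with $\beta=\exp(-\ell^{1/3})$:*

1. *$\mathbb E[|\Pi|\,\mathbb 1_{E^c}]\le\beta\,\mathbb E|\Pi|$;*
2. *$\mathbb E[|q|\,\mathbb 1_E]\le\beta\,\mathbb E|q|$ for every even polynomial $q$ of degree at most $k$.*

We will use the Hahn–Banach theorem in the following form, for bounded $v$:
$$|\mathbb E[vq]|\le\tau\,\mathbb E|q|\ \text{ whenever }\deg q\le k\quad\Longrightarrow\quad v\equiv_kr\ \text{ for some }r\text{ with }|r|\le\tau.\tag{5.1}$$

*Proof of Theorem 5.3.* Put $\zeta=\min\{\alpha,\eta\}/5$ and $\lambda=\ell^{-2}$. Take $k,E,\beta$ from Lemma 5.4.

**A level set.** Under the density $|\Pi|/\mathbb E|\Pi|$, the variable $\ln|\Pi|$ is a sum of $\ell$ i.i.d. terms of finite variance. By Chebyshev's inequality and part 1 of the lemma, with probability at least $1/2$ both $z\in E$ and $\ln|\Pi|$ lies in a fixed interval of length $\ell$. Cover this interval by at most $3\ell/\zeta$ intervals of length $\ln(1+\zeta)$. Then for some $t>0$, the even set
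$$W=\{z\in E:\ t\le|\Pi(z)|\le(1+\zeta)t\}$$
has probability at least $\zeta/(6\ell)$ under that density. Its Gaussian measure $\omega$ therefore satisfies
$$\omega t\ge\frac{\zeta\,\mathbb E|\Pi|}{12\ell}.\tag{5.2}$$

**Densities under which $\Pi$ is negligible.** Let $v_0=1$ and $v_1=1-\lambda\mathbb 1_W$. Put $a_i=(v_i-\beta)\mathbb 1_E$. Each $a_i$ is even, and $0\le a_i\le\mathbb 1_E$.

Averaging a polynomial $q$ over all sign changes makes it even, preserves $\mathbb E[a_iq]$, and does not increase $\mathbb E|q|$. So part 2 of the lemma and (5.1) give $r_i\equiv_ka_i$ with $|r_i|\le\beta$. The function $u_i=v_i-a_i+r_i$ equals $\beta+r_i$ on $E$ and $1+r_i$ off $E$. Hence
$$u_i\equiv_kv_i,\qquad0\le u_i\le\mathbb 1_{E^c}+2\beta,\qquad\mathbb E[u_i|\Pi|]\le3\beta\,\mathbb E|\Pi|.\tag{5.3}$$
In particular, $u_0$ and $u_1/(1-\lambda\omega)$ are probability densities.

**A nearly Boolean polynomial.** Let $M=\lceil\ln(1/\zeta)/(\lambda\omega)\rceil$ and $n=M\ell$. Generate blocks $z^1,\dots,z^M\in\mathbb R^\ell$ in order, as follows.

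- If no block has been marked yet, then with probability $\lambda\omega$ mark the next block and draw it from $\mathcal N_\ell$ conditioned on $W$. Otherwise draw it with density $u_1/(1-\lambda\omega)$.
- After a block has been marked, draw all later blocks with density $u_0$.

Let $y$ be the sign of $\Pi$ on the marked block, or a uniform sign if no block is marked. Call the joint law of $(z,y)$ $\mathcal J$. Put
$$p(z)=\frac1t\sum_{j=1}^M\Pi(z^j),\qquad f=\mathrm{sign}(p).$$
The term of $p$ from the marked block is within $\zeta$ of $y$. The probability that no block is marked is at most $\zeta$. By (5.3) and (5.2), the unmarked blocks contribute in expected absolute value at most
$$\frac{3\beta M\,\mathbb E|\Pi|}t\le\frac{72\,\beta\,\ell^3\ln(1/\zeta)}\zeta\le\zeta$$
for large $\ell$. Thus $\mathbb E_{\mathcal J}|p-y|\le3\zeta$. Both $|p-f|$ and $\mathbb 1\{f\ne y\}$ are at most $|p-y|$, so
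$$\mathbb E_{\mathcal J}|p-f|\le3\zeta,\qquad\Pr_{\mathcal J}[f(z)\ne y]\le3\zeta.\tag{5.4}$$

**Its moments.** The density of $\mathcal J$ is $\frac12(\rho_0(z)+y\chi_0(z))$, where
$$\rho_0=u_1^{\otimes M}+\sum_{j=1}^Mu_1^{\otimes(j-1)}\otimes\lambda\mathbb 1_W\otimes u_0^{\otimes(M-j)},\qquad \chi_0=\sum_{j=1}^Mu_1^{\otimes(j-1)}\otimes(\lambda\mathbb 1_W\,\mathrm{sign}\,\Pi)\otimes u_0^{\otimes(M-j)}.$$
Replace each $u_i$ by $v_i$. The first expression telescopes, so $\rho_0\equiv_k1$. The second gives
$$\chi_0\equiv_k\chi,\qquad\chi(z)=\sum_{j=1}^M\lambda\mathbb 1_W(z^j)\,\mathrm{sign}\,\Pi(z^j)\prod_{i<j}\big(1-\lambda\mathbb 1_W(z^i)\big).$$

Under $\mathcal N_n$, condition on the absolute values of all coordinates. Then $\chi$ is a sum of independent uniform signs with coefficients $\lambda,\lambda(1-\lambda),\lambda(1-\lambda)^2,\dots$. These coefficients sum to at most $1$, and their squares sum to at most $\lambda$. So $|\chi|\le1$, and Hoeffding's inequality gives $\Pr[|\chi|>\zeta/2]\le2e^{-\zeta^2\ell^2/8}$. By Cauchy–Schwarz and Fact A.3, every $q$ of degree at most $k$ satisfies
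$$|\mathbb E[\chi q]|\le\Big(\frac\zeta2+\sqrt2\cdot3^ke^{-\zeta^2\ell^2/16}\Big)\mathbb E|q|\le\zeta\,\mathbb E|q|,$$
since $k=o(\ell^2)$. By (5.1), $\chi_0\equiv_kr$ for some $r$ with $|r|\le\zeta$.

**The instance.** Choose $\vartheta\in(0,\zeta]$ with $\vartheta\,\mathbb E_{\mathcal N_n}|p-f|\le\zeta$. Define
$$\rho=(1-\vartheta)\rho_0+\vartheta,\qquad\mu(z,y)=\frac{\rho_0(z)+y\chi_0(z)+\zeta-y\,r(z)}{2(1+\zeta)}.$$
These are bounded probability densities with $\rho\equiv_k1$ and $\mu(\cdot,y)\equiv_k\frac12$.

By (5.4), $\mathbb E[\rho\,|p-f|]\le4\zeta\le\alpha$. The distribution $\mu$ is within total variation distance $\zeta$ of $\mathcal J$. By (5.4) again, $\mathcal J$ is within $3\zeta+\vartheta$ of the clean distribution given by $\rho$ and $f$. So the rate is at most $5\zeta\le\eta$. Lemma 5.1 now gives a $k$-hard family, whose targets have the approximators $\sigma p(Ux)$.

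Finally, each marginal $\mathcal D$ in the family has density between $\vartheta$ and $B=\sup\rho$, and these numbers do not depend on $d$. For $q$ of degree $j\ge1$ and any $s\ge2$, Fact A.3 gives
$$\|q\|_{L_s(\mathcal D)}\le B\,(3s)^j\,\|q\|_{L_1(\mathcal N_d)}\le\frac B\vartheta\,(3s)^j\,\|q\|_{L_1(\mathcal D)}.$$
So $\mathcal D$ is $A$-hypercontractive with $A=3B/\vartheta$. ∎

**Remark 5.5.** The construction also separates the two notions of degree, which bears on a question of [LMZ26]. Suppose $q_{\pm1}$ are non-negative $\alpha'$-approximators of $f$ of degree $k$ under $\rho$. Moment matching gives $\mathbb E_\mu[q_y(z)]\le\frac12+\alpha'$. Closeness in total variation gives $\mathbb E_\mu[\min\{q_y(z),1\}]\ge1-2\alpha'-\eta$. Hence $\alpha'\ge(1-2\eta)/6$.

## 6 Discussion

Given clean unlabeled data, non-negative approximators are enough for optimal error under contamination, with no further condition on the marginal. The non-negativity cannot simply be omitted. Three questions remain.

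1. *The size of the gap.* Can the exponent $\ell\log\ell$ in Theorem 5.3 be raised to $\ell^{1+\Omega(1)}$? Can $A$ be made independent of $\ell$?
2. *Gaussian marginals.* Do the ordinary and non-negative $L_1$ degrees differ by more than a constant factor under the Gaussian itself?
3. *Unlabeled data.* Algorithm 1 uses $\tilde O(N/\epsilon^5)$ unlabeled points for constant $\delta$. Do $O(N/\epsilon^2)$ suffice, as they do in Theorem 4.2?

## A Additional Tools

**Lemma A.1** (Uniform Convergence). *Let $\phi:\mathcal X\times[0,1]\to[-2,2]$ be $4$-Lipschitz in its second argument. Let $R$ consist of $n\ge C(N+\log\frac1\delta)/\gamma^2$ independent draws from $\mathcal D$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
$$|\mathbb E_R\,\phi(x,g(x))-\mathbb E_{\mathcal D}\,\phi(x,g(x))|\le\gamma.$$

*Proof.* The functions $\mathbb 1\{q>\theta\}$ with $q\in\mathcal P$ form a class of VC dimension at most $N$, which has Rademacher complexity $O(\sqrt{N/n})$. We have $\mathrm{clip}(q)=\int_0^1\mathbb 1\{q>\theta\}\,d\theta$, and averaging does not increase Rademacher complexity. So the same bound holds for $\mathcal G$. The contraction principle [LT91], symmetrization and McDiarmid's inequality finish the proof. ∎

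The next lemma is a form of the correlation bound in [DKPZ21].

**Lemma A.2.** *Let $a:\mathbb R^n\to\mathbb R$ be bounded with $a\equiv_k0$. Let $U$ be a uniformly random $n\times d$ matrix with orthonormal rows, and put $a_U(x)=a(Ux)$. If $\|\phi\|_{L_2(\mathcal N_d)}\le1$, then*
$$\mathbb E_U\langle\phi,a_U\rangle^2\le O_{n,k}\big(\|a\|_2^2\,d^{-(k+1)/2}\big).$$

*Proof.* Let $U'$ be an independent copy of $U$. The left side is at most the Hilbert–Schmidt norm of $\mathbb E_U[a_U\otimes a_U]$, which equals $(\mathbb E\langle a_U,a_{U'}\rangle^2)^{1/2}$.

Let $H_j$ be the Hermite coefficient tensors of $a$, normalized so that $\sum_j\|H_j\|^2=\|a\|_2^2$. They vanish for $j\le k$. The tensors of $a_U$ are $(U^\top)^{\otimes j}H_j$. Hence
$$|\langle a_U,a_{U'}\rangle|=\Big|\sum_{j>k}\langle H_j,(UU'^\top)^{\otimes j}H_j\rangle\Big|\le\|UU'^\top\|^{k+1}\|a\|_2^2.$$
Each of the $n^2$ entries of $UU'^\top$ is distributed as one coordinate of a random unit vector in $\mathbb R^d$. So $\mathbb E\|UU'^\top\|^{2k+2}=O_{n,k}(d^{-(k+1)})$. ∎

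**Fact A.3** (Gaussian Hypercontractivity, see [O'D14]). *Under a standard Gaussian, a polynomial $q$ of degree $j$ satisfies $\|q\|_s\le(s-1)^{j/2}\|q\|_2$ for $s\ge2$, and $\|q\|_2\le3^j\|q\|_1$.*

## B Approximation Theory Results

### B.1 Sources of Non-Negative Approximators

**Proposition B.1.** *Let $\mathcal D$ be any distribution, $f:\mathcal X\to\{\pm1\}$ and $\alpha\in(0,1)$.*

1. *If $\mathbb E_{\mathcal D}(p-f)^2\le\alpha^2$ for some $p$ of degree $\ell$, then $f$ has non-negative $2\alpha$-approximators of degree $2\ell$.*
2. *If $f$ has $\alpha$-sandwiching degree $\ell$, then it has non-negative $\frac\alpha2$-approximators of degree $\ell$.*

*Proof.* For part 1 we square, as in [LMZ26]. Let $u=(1+yp)/2$, so that $\|u-F_y\|_2\le\alpha/2$. Since $F_y^2=F_y$,
$$\mathbb E_{\mathcal D}|u^2-F_y|\le\|u-F_y\|_2\,\|u+F_y\|_2\le\tfrac\alpha2\big(2+\tfrac\alpha2\big)\le2\alpha.$$
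For part 2, take $(1+p_{\rm up})/2$ and $(1-p_{\rm down})/2$. ∎

### B.2 Proof of Lemma 5.4

We use $\Theta(\log\ell)$ scales near the origin. The proof shows that an even polynomial must spend degree $\Omega(\ell)$ on each scale in order to place its mass where $|\Pi|$ does. Fix $L=1000$.

**Step 1: an interpolation formula.** For an integer $r\ge1$, let $V_r=\{2\}\cup\{1^2,2^2,\dots,r^2\}$. Put $a_0=1/L$, and $a_v=L\sqrt v$ for $v\in V_r$.

**Claim.** *There are coefficients $c_{r,v}$, for $v\in\{0\}\cup V_r$, such that $q(z)=\sum_vc_{r,v}\,q(a_vz)$ for every even univariate polynomial $q$ of degree at most $2r$, and*
$$0<c_{r,0}<1,\qquad|c_{r,v}|\le70\,L^{-2}v^{-2}e^{-v/(2r)}\quad(v\in V_r).\tag{B.1}$$

*Proof.* For fixed $z$, the value $q(az)$ is a polynomial of degree at most $r$ in $a^2/L^2$. Interpolate its value at $L^{-2}$ from the nodes $\{L^{-4}\}\cup V_r$. The Lagrange coefficients satisfy
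$$c_{r,0}=\prod_{v\in V_r}\frac{v-L^{-2}}{v-L^{-4}}\in(0,1),\qquad|c_{r,v}|\le\frac{L^{-2}}v\prod_{v'\in V_r\setminus\{v\}}\frac{v'}{|v'-v|}.$$
Let $v=i^2$. The factors from the other squares multiply to
$$\frac{2\,(r!)^2}{(r-i)!\,(r+i)!}=2\prod_{h=1}^i\Big(1-\frac i{r+h}\Big)\le2e^{-v/(2r)},$$
and the factor from $v'=2$ is at most $4/v$. This gives (B.1) with $8$ in place of $70$.

For $v=2$, the product is at most $2\prod_{i\ge3}\frac{i^2}{i^2-4}=12$. So $|c_{r,2}|\le6L^{-2}$, and (B.1) holds because $70/(4e)>6$. ∎

Since $\sum_{v\in V_r}v^{-3/2}<1.6$, we obtain
$$\sum_v|c_{r,v}|\,a_v\le\frac{113}L\le\frac18.\tag{B.2}$$

**Step 2: the set $E$.** Let $J=\lfloor\frac18\log_2\ell\rfloor$. For $1\le j\le J$, put
$$r_j=4^j,\qquad s_j=2^{-j}/L,\qquad I_j=\{z\in\mathbb R:\ s_j/2<|z|\le s_j\}.$$
Let $\nu$ be the distribution on $\mathbb R$ with density $|z|/\mathbb E|z|$ relative to $\mathcal N_1$. Then
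$$\pi_j:=\nu(I_j)=e^{-s_j^2/8}-e^{-s_j^2/2}\ge\frac{s_j^2}4=\frac1{4L^2r_j}=\Omega(\ell^{-1/4}).\tag{B.3}$$

Define the operator
$$K_jg(z)=\mathbb 1_{I_j}(z)\sum_vc_{r_j,v}\,g(a_vz),$$
and let $|K_j|$ be the same operator with coefficients $|c_{r_j,v}|$. A change of variables gives $\mathbb E[|K_j|g]=\mathbb E[\kappa_jg]$ for $g\ge0$, where
$$\kappa_j(z)=\sum_v\frac{|c_{r_j,v}|}{a_v}\,\mathbb 1_{I_j}(z/a_v)\,e^{z^2/2-z^2/(2a_v^2)}.$$

For fixed $z$ and $v$, at most one $j$ has $z/a_v\in I_j$. For that $j$ and $v\ne0$, we have $z^2/2\le v/(2r_j)$, so by (B.1) the corresponding term is at most $70L^{-3}v^{-5/2}$. The term for $v=0$ is at most $3L/2$. This proves the first bound below. The second follows by taking $g(z)=|z|$ and using (B.2):
$$\sum_j\kappa_j\le2L,\qquad\int\kappa_j\,d\nu\le\frac{\pi_j}8.\tag{B.4}$$

The even function $\xi_j=\mathbb 1_{I_j}-4\kappa_j$ therefore takes values in $[-8L,1]$ and has mean at least $\pi_j/2$ under $\nu$. Define
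$$E=\Big\{z\in\mathbb R^\ell:\ \sum_{i=1}^\ell\xi_j(z_i)\ge\frac{\ell\pi_j}4\ \text{ for all }j\le J\Big\}.$$
By Hoeffding's inequality and (B.3), $\nu^{\otimes\ell}(E^c)\le Je^{-\Omega(\sqrt\ell)}\le\beta$. The measure $\nu^{\otimes\ell}$ has density $|\Pi|/\mathbb E|\Pi|$, so this is part 1 of the lemma.

**Step 3: operators that are small on $E$.** Let $\bar\theta=1/(8L)$. For $\theta\in[0,\bar\theta]^J$, put
$$T_\theta g=\Big(1-\sum_j\theta_j\mathbb 1_{I_j}\Big)g+\sum_j\theta_jK_jg.$$
Define the positive operator $|T_\theta|$ by replacing each $K_j$ with $|K_j|$.

Let $w=\exp(\sum_j\theta_j\xi_j)$ and $u=\sum_j\theta_j\kappa_j$. By (B.4), $0\le u\le1/4$. Also $w\le2$, and the inequality $e^x(1-x)\le1$ gives $w\,(1-\sum_j\theta_j\mathbb 1_{I_j})\le e^{-4u}$. Hence, for $g\ge0$,
$$\mathbb E[w\cdot|T_\theta|g]\le\mathbb E[(e^{-4u}+2u)g]\le\mathbb E g,$$
where the last step uses $e^{-4u}+2u\le1$ on $[0,1/4]$.

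Apply this inequality in each of the $\ell$ coordinates. On $E$ we have $\prod_iw(z_i)\ge\exp(\frac\ell4\sum_j\theta_j\pi_j)$. So for every polynomial $q$,
$$\mathbb E\big[\mathbb 1_E\,|T_\theta^{\otimes\ell}q|\big]\le\exp\Big(-\frac\ell4\sum_j\theta_j\pi_j\Big)\,\mathbb E|q|.\tag{B.5}$$

**Step 4: extrapolation to $\theta=0$.** Set
$$k=\Big\lfloor\frac{J\ell\bar\theta}{192L^2}\Big\rfloor=\Theta(\ell\log\ell),\qquad t_j=\Big\lfloor\frac{\ell\bar\theta\pi_j}{48}\Big\rfloor.$$
By (B.3), $t_j\ge1$ for large $\ell$, and $\sum_j(t_j+1)r_j>k$.

Let $q$ be even and of degree at most $k$. For fixed $z$, the value $T_\theta^{\otimes\ell}q(z)$ is a polynomial in $\theta$. By Step 1, the operator $g\mapsto K_jg-\mathbb 1_{I_j}g$ annihilates even powers of degree at most $2r_j$. Expand $q$ into monomials. Each factor $\theta_j$ must then come from its own coordinate, whose exponent exceeds $2r_j$. So a monomial $\prod_j\theta_j^{b_j}$ can occur only if $\sum_jb_jr_j\le k$. In particular, every monomial that occurs has $b_j\le t_j$ for some $j$.

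Consider the nodes $\theta_{j,i}=\bar\theta(t_j+i)/(2t_j)$ for $0\le i\le t_j$. They lie in $[\bar\theta/2,\bar\theta]$. Let $e_{j,i}$ be the Lagrange coefficients for evaluation at $0$ from these nodes. Then
$$\sum_i|e_{j,i}|\le\sum_i\frac{(2t_j)^{t_j}}{i!\,(t_j-i)!}\le(4e)^{t_j}\le e^{3t_j}\le e^{\ell\bar\theta\pi_j/16}.$$

The functional $G\mapsto G(0)-\sum_ie_{j,i}G(\theta_{j,i})$ annihilates univariate polynomials of degree at most $t_j$. The tensor product of these $J$ functionals therefore annihilates $\theta\mapsto T_\theta^{\otimes\ell}q(z)$.

Expand this identity. It writes $q=T_0^{\otimes\ell}q$ as a signed sum over nonempty sets $H\subseteq\{1,\dots,J\}$ and indices $(i_j)_{j\in H}$. Each summand is $\prod_{j\in H}e_{j,i_j}$ times $T_\theta^{\otimes\ell}q$, where $\theta_j=\theta_{j,i_j}$ for $j\in H$ and $\theta_j=0$ otherwise. Applying (B.5) to each summand gives
$$\mathbb E[\mathbb 1_E|q|]\le\sum_{H\ne\emptyset}\ \prod_{j\in H}\Big(e^{\ell\bar\theta\pi_j/16}\,e^{-\ell\bar\theta\pi_j/8}\Big)\,\mathbb E|q|=\Big(\prod_{j=1}^J\big(1+e^{-\ell\bar\theta\pi_j/16}\big)-1\Big)\mathbb E|q|.$$
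By (B.3), the factor in parentheses is $e^{-\Omega(\ell^{3/4})}\le\beta$. This proves part 2. ∎
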